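\documentclass[10pt, journal, letterpaper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,dsfont,bm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Cs}{\mathsf{C}_0}
\newcommand{\Ca}{\mathsf{C}_1}
\newcommand{\cLP}{c_{\mathrm{LP}}}

\begin{document}

\title{Sleep Timers and Max-Weight for Wireless Scheduling with Switching Costs and Channel Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
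\maketitle

\begin{abstract}
We consider a network of $M$ base stations (BSs) that pay for being active and for switching off, and that see their channels only while active. If the channels are i.i.d.\ in time, the least cost of carrying a load is given by a linear program of exponential size, and switching is asymptotically free. If the channels have memory, the problem is a restless bandit coupled through interference and queues. We approximate its optimum within a factor that does not depend on $M$. We assume that the channels of different BSs are independent finite Markov chains and that the Max-Weight value is submodular, as it is under matching, matroid and Gaussian multiple-access constraints. We first show that independent sleep timers deliver a fraction $1-\eta$ of the rates of any centralized causal policy at $4/\eta$ times its cost, and that local policies cannot improve the order $1/\eta$. We then give a Max-Weight based policy that knows neither the transition probabilities nor the arrival rates. Its cost is at most $64/\eta$ times the optimal cost of a load larger by the factor $1/(1-\eta)$, provided that load is feasible. These bounds hold up to arbitrarily small additive terms. With a bounded number of users and channel states per BS and uniformly ergodic channels, the policy solves $O(M)$ Max-Weight problems per slot, and its convergence time and backlog per BS do not depend on $M$. For i.i.d.\ channels with arbitrary spatial correlation the factor improves to $\ln(1/\eta)$, which is the best possible with subexponentially many calls to a Max-Weight oracle. The main tool is a new inequality for submodular functions of independent random variables.
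\end{abstract}

\section{Introduction}
\label{sec:intro}
Small-cell networks are sized for peak demand. For much of the day they can carry their traffic with only a few base stations (BSs) awake, and the choice of those BSs largely determines the energy bill. Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai \cite{KAASS} posed this choice as a stochastic control problem. A BS pays an \emph{activation cost} while it is on and a \emph{switching cost} when it turns off, and its channel is observed only after it has been activated. For channels that are i.i.d.\ in time, they showed that the optimal cost is the value of a linear program. Their policy learns this program, draws the active set from its solution at rare instants, and allocates rates by Max-Weight.

Two obstacles separate that result from a dense network.

\noindent{\bf (i) Channel memory.} Shadowing and blockage persist, so a BS that sees a bad channel should sleep and try again later. Consider one BS whose channel has rate $1$ for a fraction $p$ of the time and rate $0$ otherwise, with arrival rate $p/2$. An activation rule that ignores the channel must be on half of the time. A rule that stays on while the channel is good, and otherwise wakes again after $\lceil 1/p\rceil$ slots, costs $O(p)$ when the channel changes slowly. Thus the linear program can be wrong by an unbounded factor. Good policies switch at a positive rate, and the switching cost matters.

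\noindent{\bf (ii) Network size.} The linear program has a variable for each of the $2^M$ activation sets. With memory, an optimal policy must also track a belief about every channel, and it may use what one BS sees to wake another.

\subsection*{Main Contributions}
We address both obstacles for networks in which the Max-Weight value is submodular (Section~\ref{sec:classes}). When channels have memory we also assume that they are independent across BSs. Our benchmark is the best \emph{centralized causal} policy that knows all the statistics.

{\bf Insufficiency of the correlation gap:} The usual way to decouple such a problem is to let each BS imitate its own marginal behavior under the optimal policy. This keeps the cost and guarantees a fraction $1-1/e$ of the throughput. Queues, however, need all of their traffic to be served. One would like to buy the remainder by running several independent imitations at each BS. But all of them see the same channel, so the standard argument, in which each copy recovers a fixed share of what is missing, fails. Its conclusion fails as well (Proposition~\ref{prop:tight}). Our results are as follows.

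\begin{enumerate}
\item {\bf The price of local control:} Independent sleep timers deliver a fraction $K/(K+4)$ of the rates of any causal policy at $K$ times its activation and switching cost, plus an arbitrarily small term (Theorem~\ref{thm:local}). For policies in which each BS acts on its own observations, the worst-case price of a fraction $1-\eta$ is therefore a factor $\Theta(1/\eta)$, whatever the size of the network.

\item {\bf An efficient learning policy:} We attain the same order without knowing the transition probabilities or arrival rates, for loads that remain feasible when scaled by $1/(1-\eta)$ (Theorem~\ref{thm:markov}). The policy has no phase in which all BSs are woken to explore. Its convergence time and backlog per BS depend on local parameters but not on $M$.

\item {\bf The computational limit without memory:} For i.i.d.\ channels, if the optimum for the scaled load keeps a fraction $c$ of the BSs on, our policy needs a fraction $1-\eta^{c}$ (Theorem~\ref{thm:iid}). When $1/c$ is an integer, doing better takes exponentially many Max-Weight calls. Without submodularity, it takes that many to beat a common duty cycle (Theorem~\ref{thm:oracle}).

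\item {\bf A local selection inequality:} Suppose a selector who sees independent random items chooses a set of them. If each item instead selects itself, knowing only its own state, with $K$ times the selector's conditional intensity, then a fraction $K/(K+4)$ of any monotone submodular objective is retained (Lemma~\ref{lem:selection}).
\end{enumerate}

\subsection*{Related Work}
Max-Weight scheduling and its Lyapunov analysis originate in \cite{TE92}; see \cite{Neely10}. Two-stage scheduling with partial channel information is studied in \cite{GCS12,NRL12}, and learning with constraints and switching costs in \cite{KAASS,SLJL23}. These policies do not exploit channel memory. Li and Neely \cite{LN11} do exploit it, for one server and known ON/OFF channels. A recent paper \cite{NUM26} obtains queue stability with unknown Markov channels in a different model. Its benchmark is the best state-oblivious policy, and it lists a guarantee against transition-aware policies as open.

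For restless bandits with additive rewards and known dynamics, Guha, Munagala and Shi \cite{GMS10} give a $2$-approximation for monotone bandits, allowing switching costs. Our description of a timer by the last observed state and a waiting time follows their linear program. Raman, Shi and Fang \cite{RSF24} study index policies for submodular rewards under an activation budget. Regret against the optimal dynamic policy is bounded in \cite{ORAM14,KW26} using exact planning, and \cite{KW26} also studies efficient approximation for restless matchings. These works maximize a reward. Here every queue must be served, and the approximation has to fall on the cost. We know of no earlier size-independent cost guarantee against all causal policies that holds arbitrarily close to full throughput.

The correlation gap is from \cite{CCPV07,ADSY12}; see \cite{AN16,CL21} for items with random states. Taking a union of simulated optimal solutions is a known idea in stochastic matching and packing \cite{BDH20,DKP23}, where the union is chosen before any state is seen. Our update combines online gradient ascent \cite{Zink03} with the non-oblivious gradient of Zhang et al.\ \cite{ZDCHY22}, which builds on \cite{FW14}. We use a different weight function to avoid losing a logarithm. The curve in Theorem~\ref{thm:iid} is the queueing counterpart of a known threshold for static submodular maximization \cite{FNS11,Von13,FSS24}, and the hard instances in Theorem~\ref{thm:oracle} are adapted from \cite{MSV08,Von13}. The main new ingredients are Lemma~\ref{lem:selection} and its use in Theorems~\ref{thm:local} and~\ref{thm:markov}.

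\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$. Vector inequalities are coordinatewise. For a set function $f$, let $f(A\mid B)=f(A\cup B)-f(B)$. We identify an element with its singleton. A monotone $f$ is submodular if $f(A\mid B)$ is nonincreasing in $B$.

\section{System Model}
We use the slotted model of \cite{KAASS}, with more general channels and with rates that need not be integers.

\subsection{Arrival and Channel Model}
There are $M$ BSs. Each holds at most $d$ queues, one for each of its users. For a vector $\q$ indexed by the queues, $\q_m$ is the part that belongs to BS $m$. Data is measured in units such that arrivals and service rates lie in $[0,1]$. The arrival vectors $\mathbf A(t)$ are i.i.d.\ with mean $\lam$ and are independent of the channel. The channel $H(t)=(H_1(t),\dots,H_M(t))$ is a stationary process with finitely many values, and is not affected by the scheduler.

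\subsection{Resource Allocation}
\noindent{\bf BS Activation:} In slot $t$ the scheduler first chooses the set $J(t)\subseteq[M]$ of active BSs, and pays
\begin{equation*}
C(t)=\Cs\,|J(t-1)\setminus J(t)|+\Ca\,|J(t)|.
\end{equation*}
Here $\Cs\ge0$ and $\Ca>0$, and we normalize so that $\Cs+\Ca\le1$.

\noindent{\bf Rate Allocation:} The scheduler then observes $H_m(t)$ for $m\in J(t)$ and chooses $\mathbf S(t)\in\mathcal R(J(t),H(t))$. The finite set $\mathcal R(j,h)$ is obtained from $\mathcal R([M],h)$ by setting the rates of the BSs outside $j$ to zero. It is contained in $\mathcal R([M],h)$ and depends on $h$ only through $(h_m)_{m\in j}$. The queues evolve as
\[
\Q(t+1)=\bigl(\Q(t)+\mathbf A(t)-\mathbf S(t)\bigr)^+,
\]
with $\Q(1)=\mathbf 0$ and $J(0)=\emptyset$.

For $\q\ge\mathbf 0$, the \emph{Max-Weight value} is
\[
W(\q,j,h)=\max_{\mathbf r\in\mathcal R(j,h)}\q\cdot\mathbf r .
\]
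It is $1$-Lipschitz in $\q$ for the $\ell_1$ norm, and
\begin{equation}
\label{eq:marginal}
0\le W(\q,j\cup m,h)-W(\q,j,h)\le\norm{\q_m}_1 .
\end{equation}

\subsection{Two Classes of Networks}
\label{sec:classes}
\begin{definition}[Markov Network]
A network is \emph{Markov} with parameters $(s,\theta)$ if the following hold.
\begin{enumerate}
\item The processes $H_m$ are independent, irreducible and aperiodic Markov chains. The state space $\mathcal H_m$ has at most $s$ elements. Every nonzero entry of every power of the transition matrix $P_m$ is at least $\theta$.
\item For each $\q\ge\mathbf 0$ there is a monotone submodular function $f_{\q}$ on the subsets of $\Omega=\{(m,h):m\in[M],\,h\in\mathcal H_m\}$ such that
\[
W(\q,j,h)=f_{\q}\bigl(\{(m,h_m):m\in j\}\bigr).
\]
\end{enumerate}
\end{definition}
A suitable $\theta>0$ exists for any finite family of such chains, since their powers converge to positive matrices.

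\begin{definition}[Memoryless Network]
A network is \emph{memoryless} if $H(t)$ is i.i.d.\ in time, with arbitrary dependence across BSs, and $j\mapsto W(\q,j,h)$ is submodular for all $\q\ge\mathbf 0$ and $h$.
\end{definition}

Suppose that the link rates or powers of BS $m$ are functions of $h_m$. Both submodularity conditions then hold in the following models.
\begin{itemize}
\item Each BS serves one user and each user listens to one BS. Here $f_{\q}$ is the value of a maximum weight matching between pairs $(m,h)$ and users \cite{Shapley62}.
\item Each user listens to one BS, and a BS can serve all its users. Here $f_{\q}$ is a sum of maxima.
\item The transmitting BSs must be independent in a matroid, for example one per collision domain. Here $f_{\q}$ is a weighted rank function.
\item The rates are those of a Gaussian multiple-access region. By the greedy formula \cite{Edmonds70}, $f_{\q}$ is an integral of concave functions of total power.
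\end{itemize}
General conflict graphs do not satisfy these conditions.

\section{Optimization Framework}
\subsection{Network Cost and the Benchmark}
A \emph{causal policy} bases each decision on the channel states observed so far and on randomness independent of the channel. This randomness includes the arrivals. The policy may know all the statistics and use unlimited computation.

\begin{definition}[Optimal Cost]
A policy \emph{supports} $\lam\ge\mathbf 0$ if $\liminf_T\frac1T\sum_{t\le T}\EE\,\mathbf S(t)\ge\lam$. The capacity region $\Lambda$ is the set of vectors supported by some causal policy. For $\lam\in\Lambda$, let $C^*(\lam)$ be the infimum of $\limsup_T\frac1T\sum_{t\le T}\EE\,C(t)$ over causal policies that support $\lam$.
\end{definition}
A policy with $\EE\,\Q(T)/T\to\mathbf 0$ supports its arrival rate. So $C^*(\lam)$ is a lower bound on the cost of every such policy.

For i.i.d.\ channels, let $\cLP(\lam)$ be the least value of $\EE|J|/M$ over random sets $J$, independent of $H$, that satisfy
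\[
\EE\,W(\q,J,H)\ge\q\cdot\lam\qquad\text{for all }\q\ge\mathbf 0 .
\]
By separation, this is the linear program of \cite{KAASS} up to normalization. We have $C^*(\lam)=\Ca M\cLP(\lam)$: the lower bound holds because $J(t)$ is independent of $H(t)$, and slow time-sharing approaches it.

\subsection{Sleep-Timer Rules}
Consider a Markov network and fix $D\in\mathbb N$. A \emph{sleep timer} for BS $m$ is a map $\tau:\mathcal H_m\to[D]$. If the BS is on in slot $t$ and sees $h$, it is next on in slot $t+\tau(h)$.

Mixtures of timers are described by the polytope $\Pi_m$ of arrays $\nu_m\ge0$ on $\mathcal H_m\times[D]$ that satisfy
\begin{align}
\sum_{\tau}\nu_m(h',\tau)&=\sum_{h,\tau}\nu_m(h,\tau)P_m^{\tau}(h,h')\quad\forall h',\label{eq:balance}\\
\sum_{h,\tau}\tau\,\nu_m(h,\tau)&=1.\label{eq:norm}
\end{align}
Here $\nu_m(h,\tau)$ is the frequency of slots in which the BS is on, sees $h$, and is next on $\tau$ slots later. A \emph{profile} $\nu\in\prod_m\Pi_m$ has cost
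\[
\kappa(\nu)=\sum_{m,h,\tau}\nu_m(h,\tau)\bigl(\Ca+\Cs\ind{\tau>1}\bigr).
\]
Its weight is $U(\q,\nu)=\EE f_{\q}(X)$, where, independently for each $m$, the set $X$ contains at most one pair $(m,h)$, and contains $(m,h)$ with probability $\sum_\tau\nu_m(h,\tau)$. By separation, the profile can serve the rates $\lam'$ exactly when $U(\q,\nu)\ge\q\cdot\lam'$ for all $\q\ge\mathbf 0$.

\begin{theorem}
\label{thm:local}
In a Markov network, for every $\lam\in\Lambda$, $K>0$ and $D\in\mathbb N$, there is a profile $\nu$ such that
\begin{enumerate}
\item $\kappa(\nu)\le K\,C^*(\lam)+M/D$, and
\item $U(\q,\nu)\ge\dfrac{K}{K+4}\;\q\cdot\lam$ for all $\q\ge\mathbf 0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Outline]
Each BS runs a Poisson$(K)$ number of replicas of a near-optimal policy. A replica uses the true channel of that BS and simulates the other channels privately. The BS is on whenever one of its replicas is. Both costs are subadditive under this operation, and Lemma~\ref{lem:selection} bounds the weight. The Markov property then replaces the replicas by timers. The proof is in Appendix~\ref{app:local}.
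\end{proof}

\subsection{Tightness}
Call a policy \emph{local} if the activation of each BS depends only on the channel states that it has itself observed and on randomness independent of the channel. The BSs may share this randomness. Theorem~\ref{thm:local} buys a fraction $1-\eta$ of the rates with $K=4/\eta$. This order is necessary.

\begin{proposition}
\label{prop:tight}
For every $\eta\in(0,1/8]$ there are a Markov network and $\lam\in\Lambda$ with $C^*(\lam)\le2$, such that every local policy that supports $(1-\eta)\lam$ costs at least $\Ca/(32\eta)$.
\end{proposition}
\begin{proof}
Let $n=\lfloor1/(4\eta)\rfloor\ge2$. There are $n$ users, a macro BS that can serve all of them at once, and one small cell for each user. A user listens to one BS per slot. Small cells always have rate $1$. The macro has rate $1$ in its good state and $0$ in its bad state. It leaves these states with probabilities $1/(2n-2)$ and $1/2$ respectively, so it is bad with probability $1/n$. Give each macro queue the rate $1-1/n$ and each small-cell queue the rate $1/(2n)$.

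Keep the macro on, and turn the small cells on in each slot that follows a bad one. This supports $\lam$ at cost at most $2$.

Under a local policy, the activation of a small cell is independent of the macro's channel. If the cell is on for a fraction $p$ of the time, its user receives at most $1-1/n+p/n$. The user needs $(1-\eta)(1-\frac1{2n})\ge1-\frac1{2n}-\eta$. Hence $p\ge\frac12-\eta n\ge\frac14$. The cost is at least $\Ca n/4\ge\Ca/(32\eta)$.
\end{proof}

\section{Policy with Unknown Statistics}
\subsection{A Gradient + Max-Weight Policy}
Time is divided into frames of $L$ slots. A \emph{rule} belongs to one BS. In each slot of a frame it is awake or asleep, as a function of the states of that BS in the earlier slots of the frame in which the rule was awake. The cost of rule $v$ in a frame is
\[
\kappa_v=\frac{\Ca\cdot\#\{\text{awake slots}\}+\Cs\cdot\#\{\text{awake runs}\}}{L}\le1 .
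\]
The policy uses a library $\mathcal L$ with at most $b$ rules per BS. For $O\subseteq\mathcal L$, let $J^O(t)$ be the set of BSs that have a rule in $O$ awake in slot $t$.

In a Markov network, $\mathcal L$ contains every sleep timer with every first wake-up slot in $\{B+1,\dots,2B\}$, so that $b=BD^s$. In a memoryless network it contains one rule per BS, which is always awake.

The policy also uses \emph{stages}: a partition of $[0,1]$ into intervals $Z_0,\dots,Z_I$, with rates $a_0,\dots,a_I>0$. Let $w$ be the continuous function with
\begin{equation}
\label{eq:w}
w(1)=1,\qquad w'=a_iw\ \text{ on }Z_i .
\end{equation}
Let $p_i$ be the increase of $w$ across $Z_i$, and let $k=\sum_ia_i$.

\begin{algorithm}
\caption{Parameters $\mathcal L,w,L,V,\Theta,\gamma,\underline x$}
\label{alg}
\begin{algorithmic}[1]
\State Set $x_v\gets\underline x$ for all $v\in\mathcal L$.
\For{each frame}
\State Let $\q$ be the current queue vector.
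\State $F\gets\{m:\norm{\q_m}_1>\Theta\}$.
\State Draw independent $\omega_v\sim\mathrm{Exp}(1)$, $z\sim\mathrm{Unif}[0,1]$.
\State $X\gets\{v:\omega_v\le x_v\}$, \ $Y\gets\{v:\omega_v\le zx_v\}$.
\For{each slot $t$ of the frame}
\State Activate $J(t)=F\cup J^X(t)$.
\State Choose $\mathbf S(t)$ to maximize $\Q(t)\cdot\mathbf S(t)$.
\EndFor
\State Compute $\g$ from \eqref{eq:grad}.
\State Set $x_v\gets x_v+\gamma g_v$, clipped to $[\underline x,\,k+\underline x]$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps one intensity $x_v$ for each rule. In each frame it runs a random set $X$ of rules, and it also keeps on the set $F$ of BSs with very long queues. Define the value of a set of rules in the frame by
\begin{equation}
\label{eq:f}
f(O)=\frac1L\sum_{t}W\bigl(\q,F\cup J^O(t),H(t)\bigr).
\end{equation}
The update uses $g_v=0$ for $v\notin X$, and for $v\in X$,
\begin{equation}
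\label{eq:grad}
g_v=\frac{V^{-1}w(z)\,e^{-zx_v}f(v\mid Y\setminus v)-\kappa_v}{1-e^{-x_v}} .
\end{equation}
Since $Y\subseteq X$, this involves only channel states that were observed. Each frame needs at most $L(bM+2)$ Max-Weight computations.

\subsection{Performance Guarantees}
Write
\[
\bar C(T)=\frac1T\sum_{t\le T}\EE\,C(t),\qquad \bar Q(T)=\frac1T\sum_{t\le T}\EE\norm{\Q(t)}_1 ,
\]
and, for given $\eta$ and $\delta$, let
\[
\lam^+=\frac{\lam+\delta\one}{1-\eta}.
\]

\begin{theorem}
\label{thm:markov}
Let $d,s\in\mathbb N$ and $\theta,\eta,\delta,\epsilon\in(0,1)$. The parameters of Algorithm~\ref{alg}, and constants $Q_0$ and $T_0$, can be chosen from these six numbers alone so that the following holds. In every Markov network with $\lam^+\in\Lambda$, for every multiple $T\ge T_0$ of $L$,
\begin{enumerate}
\item the network cost satisfies
\[
\bar C(T)\le\frac{64}{\eta}\,C^*(\lam^+)+\epsilon M,
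\]
\item and the backlog satisfies $\bar Q(T)\le Q_0M$.
\end{enumerate}
For fixed $s$, the numbers $b,L,Q_0,T_0$ are polynomially bounded in $d,1/\theta,1/\eta,1/\delta$ and $1/\epsilon$.
\end{theorem}
\begin{proof}[Proof Outline]
We use a Lyapunov function that is quadratic in both the queues and the intensities. Its drift shows that the policy competes with a combination of profiles, one for each stage, in which stage $i$ contributes $p_i$ times its rates and $a_i$ times its cost. Theorem~\ref{thm:local} supplies the profiles. Cheap, coarse profiles are used for small $z$, and expensive, accurate ones for $z$ near $1$. The proof is in Appendices~\ref{app:drift} and~\ref{app:main}.
\end{proof}

The comparison can also be made at the actual load.
\begin{corollary}
\label{cor}
In a Markov network, suppose that $\lam+\delta\one\in\Lambda$ and $C^*(\lam)\le cM$, where $0<c\le\delta/16$. With parameters chosen from $(d,s,\theta,c,\delta,\epsilon)$, the conclusions of Theorem~\ref{thm:markov} hold with the cost bound
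\[
\bar C(T)\le\bigl(56\sqrt{c/\delta}+\epsilon\bigr)M .
\]
\end{corollary}

Without memory, spatial independence is not needed and the factor is exponentially smaller.
\begin{theorem}
\label{thm:iid}
Let $d\in\mathbb N$ and $\eta,\delta,\epsilon\in(0,1)$. The parameters of Algorithm~\ref{alg}, with $b=1$, and polynomially bounded $Q_0$ and $T_0$, can be chosen from these four numbers so that the following holds. In every memoryless network with $\lam^+\in\Lambda$, for every multiple $T\ge T_0$ of $L$, we have $\bar Q(T)\le Q_0M$ and
\begin{align*}
\bar C(T)&\le\Ca M\bigl(1-\eta^{\,\cLP(\lam^+)}\bigr)+\epsilon M\\
&\le\ln(1/\eta)\,C^*(\lam^+)+\epsilon M .
\end{align*}
\end{theorem}

\subsection{Optimality among Efficient Policies}
An \emph{oracle policy} learns about the rate sets only by asking for a maximizer in $W(\q,j,h)$, for arguments of its choice. It may know the statistics, and it must always allocate feasible rates. Algorithm~\ref{alg} is an oracle policy.

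\begin{theorem}
\label{thm:oracle}
Fix an integer $\ell\ge2$ and $\eta,\epsilon\in(0,1)$. Consider networks with a constant channel, constant arrivals and one queue per BS, in one of two cases:
\begin{enumerate}
\item[(a)] $W$ is submodular in $j$, and $\psi(p)=1-(1-p)^\ell$;
\item[(b)] $W$ is unrestricted, and $\psi(p)=p$.
\end{enumerate}
There is $a>0$ such that the following holds for all large multiples $M$ of $\ell$ and all $T$. For every oracle policy that makes at most $e^{aM}$ calls in $T$ slots, there is such a network with $\cLP(\lam/(1-\eta))\le1/\ell$ and $\lam\neq\mathbf 0$ on which
\[
\EE\norm{\Q(T+1)}_1\ge T\norm{\lam}_1\Bigl(1-\frac{\psi(\bar p)}{1-\eta}-\epsilon\Bigr),
\]
where $\bar p=\frac1{TM}\sum_{t\le T}\EE|J(t)|$.
\end{theorem}
\begin{proof}[Proof Outline]
We hide a partition of the BSs into $\ell$ efficient classes. A Max-Weight call depends on the partition only through a chain of at most $M$ sets, and these are almost always split evenly. See Appendix~\ref{app:oracle}.
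\end{proof}

To carry its traffic, a policy thus needs $\psi(\bar p)\ge1-\eta$, up to $\epsilon$. In case (a) this means $\bar p\ge1-\eta^{1/\ell}$, which matches Theorem~\ref{thm:iid} as $\delta\to0$. Letting $\ell\to\infty$ shows that the factor $\ln(1/\eta)$ is optimal. In case (b) it means $\bar p\ge1-\eta$, however small the optimum is. This is what one gets by turning all BSs on and off together, so some assumption on the interference is unavoidable.

\subsection{Discussion: Scope of the Results}
The constants $4$ and $64$ are not optimized. Theorem~\ref{thm:markov} is informative when the optimal policy keeps a small fraction of the BSs awake. Proposition~\ref{prop:tight} concerns local policies only. For arbitrary efficient oracle policies in Markov networks, our results place the best factor between $\ln(1/\eta)$ and $64/\eta$, and we do not close this gap.

Spatial independence cannot be dropped from Theorem~\ref{thm:local}. Suppose that in each slot one of $n$ BSs, chosen uniformly and independently, has a usable channel, and that the state of one further BS announces the choice a slot ahead. A centralized policy serves rate $1/n$ at each of the $n$ BSs at cost at most $2$. Each of them sees an i.i.d.\ channel, so a local policy pays $\Omega(\Ca n)$ for half of those rates.

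\section{A Local Selection Inequality}
\label{sec:ineq}
In this section $f$ is a monotone submodular function on the subsets of a finite set $\Omega$, with $f(\emptyset)=0$. The first lemma says that if an independent copy of a random set $R$ adds little to $X$, then $R$ itself adds little, however it depends on $X$.

\begin{lemma}
\label{lem:decouple}
Let $R,X\subseteq\Omega$ be random sets with any joint law. Let $R'$ have the law of $R$ and be independent of $X$. For every integer $n\ge1$,
\[
\EE f(R\mid X)\le\frac1n\,\EE f(X)+n\,\EE f(R'\mid X).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\EE f(R'\mid X)$. Let $R_1=R$, and let $R_2,\dots,R_n$ be copies of $R$ that are independent of each other and of $(R,X)$. Write $R_{-i}=\bigcup_{l\ne i}R_l$. By monotonicity and submodularity,
\begin{align}
f(R_1\mid X)&\le f(R_{-1}\mid X)+f(R_1\mid X\cup R_{-1})\nonumber\\
&\le\sum_{i\ge2}f(R_i\mid X)+f(R_1\mid R_{-1}).\label{eq:dec}
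\end{align}
The sum has mean $(n-1)\Delta$. The last term does not involve $X$. Since the $R_i$ are i.i.d.\ and
\[
\sum_if(R_i\mid R_{-i})\le\sum_if\Bigl(R_i\Bigm|\bigcup_{l<i}R_l\Bigr)=f\Bigl(\bigcup_iR_i\Bigr),
\]
its mean is at most $\frac1n\EE f(\bigcup_iR_i)$. This expectation is unchanged if all $n$ sets are taken independent of $X$. Hence $\EE f(\bigcup_iR_i)\le\EE f(X)+n\Delta$. Substituting in \eqref{eq:dec} proves the lemma.
\end{proof}

Now let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_M$. Let $\xi_1,\dots,\xi_M$ be independent random elements, and let $v_m\in\Omega_m$ be a function of $\xi_m$. For $j\subseteq[M]$ write $v(j)=\{v_m:m\in j\}$.

\begin{lemma}
\label{lem:selection}
Let $J^*\subseteq[M]$ be a random set with any joint law with $\xi=(\xi_1,\dots,\xi_M)$, and put $\pi_m=\PP[m\in J^*\mid\xi_m]$. Given $\xi$, let $J_K$ contain each $m$ independently with probability $1-e^{-K\pi_m}$. Then for all $K\ge0$,
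\[
\EE f(v(J_K))\ge\frac{K}{K+4}\,\EE f(v(J^*)).
\]
\end{lemma}
\begin{proof}
Let $\Phi(K)=\EE f(v(J_K))$ and $f^*=\EE f(v(J^*))$. We may assume $f^*>0$. Take $J_K$ conditionally independent of $J^*$ given $\xi$, and set
\[
X=v(J_K),\qquad R=v(J^*\setminus J_K).
\]
For $u\in\Omega_m$, conditioning on $\xi_m$ gives
\[
\PP[u\in R]=\EE\bigl[\pi_me^{-K\pi_m}\ind{v_m=u}\bigr].
\]
Given $\xi$, the mean of $f(X)$ is multilinear in the selection probabilities. Also, $X\setminus\Omega_m$ is independent of $\xi_m$. Differentiating,
\begin{align*}
\Phi'(K)&=\sum_m\EE\bigl[\pi_me^{-K\pi_m}f(v_m\mid X\setminus\Omega_m)\bigr]\\
&=\sum_m\sum_{u\in\Omega_m}\PP[u\in R]\;\EE f(u\mid X\setminus\Omega_m)\\
&\ge\EE\sum_{u\in R'}f(u\mid X)\ \ge\ \EE f(R'\mid X),
\end{align*}
where $R'$ is an independent copy of $R$. Since $v(J^*)\subseteq X\cup R$, Lemma~\ref{lem:decouple} yields
\[
f^*\le\Phi+\frac{\Phi}{n}+n\Phi'\qquad\text{for every integer }n\ge1 .
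\]
Let $y=1-\Phi/f^*$. This function is nonincreasing, with $y(0)=1$. Wherever $y>0$, take $n=\lceil2/y\rceil$, so that $|1-yn/2|\le y/2$. Then
\[
-y'\ge\frac yn-\frac{1-y}{n^2}=\frac{y^2}4+\frac{y-(1-yn/2)^2}{n^2}\ge\frac{y^2}{4}.
\]
Thus $(1/y)'\ge1/4$ as long as $y>0$, and $y(K)\le4/(K+4)$.
\end{proof}

\section{Conclusion}
With channel memory, switching costs affect the optimum, and slow time-sharing is no longer enough. For submodular interference and spatially independent Markov channels, sleep timers come within a factor $O(1/\eta)$ of centralized control at a fraction $1-\eta$ of its throughput, and this order is optimal for local policies. A gradient update attached to Max-Weight attains the same order without the statistics, in a time independent of the number of BSs. It remains open whether efficient centralized control can achieve a logarithmic factor when channels have memory.

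\appendices

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}
Fix $\zeta>0$, and extend the channel to a stationary process on $\mathbb Z$. Let $\xi_m$ be the whole path of $H_m$.

\subsection{A Stationary Near-Optimal Policy}
Take a policy that supports $\lam$ at cost at most $C^*(\lam)+\zeta$. Choose $T\ge M/\zeta$ so that, over the first $T$ slots, its average expected cost is at most $C^*(\lam)+2\zeta$ and its average expected service is at least $\lam-\zeta\one$. Restart it every $T$ slots with fresh randomness, using a uniformly random phase. Each restart adds at most $M$ to the cost. The resulting activation process $J^*$ is jointly stationary with $H$, and
\begin{equation}
\label{eq:Jstar}
\EE\,W(\q,J^*(0),H(0))\ge\q\cdot(\lam-\zeta\one)\qquad\forall\q\ge\mathbf 0 .
\end{equation}
If $\kappa^*_m$ is the expected cost of BS $m$ per slot, then $\sum_m\kappa^*_m\le C^*(\lam)+3\zeta$.

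\subsection{Replicas}
A \emph{replica} for BS $m$ is the on/off process of that BS when the restarted policy is run on the true path $\xi_m$, with the other paths, the phase and all internal randomness replaced by independent copies. Jointly with $\xi_m$, it has the law of $(\ind{m\in J^*(t)})_t$.

Independently for each BS, generate a Poisson$(K)$ number of replicas, and a clock that is on in every $D$th slot with a uniform phase. Turn the BS on whenever a replica or the clock is on. If the BS turns off, then so does one of these processes. Its expected cost per slot is therefore at most $K\kappa^*_m+1/D$.

Given the channel, the BSs act independently. Some replica of BS $m$ is on in slot $0$ with probability $1-e^{-K\pi_m}$, where $\pi_m=\PP[m\in J^*(0)\mid\xi_m]$. Apply Lemma~\ref{lem:selection} to $f_{\q}$ with $v_m=(m,H_m(0))$. By \eqref{eq:Jstar} and monotonicity, the expected Max-Weight value in slot $0$ is at least $\frac K{K+4}\,\q\cdot(\lam-\zeta\one)$.

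\subsection{Passing to a Profile}
Let $\nu_m(h,\tau)$ be the probability that BS $m$ is on in slot $0$, sees $h$, and is next on in slot $\tau$. The clock ensures $\tau\le D$.

A replica reads $H_m$ only in slots in which it is on. The event above is therefore determined by $(H_m(t))_{t\le0}$ and by randomness independent of $H_m$. Given this event, $H_m(\tau)$ has law $P_m^\tau(h,\cdot)$. Decomposing according to the previous on-slot and using stationarity gives \eqref{eq:balance}. Every slot lies in exactly one interval that runs from an on-slot up to the next one, which gives \eqref{eq:norm}.

So $\nu$ is a profile. By construction, $\kappa(\nu)$ and $U(\q,\nu)$ are the expected cost and Max-Weight value bounded above. The set of profiles is compact, and $\kappa$ and $U(\q,\cdot)$ are continuous. A limit point as $\zeta\to0$ has both required properties. \hfill$\square$

\section{The Drift Bound}
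\label{app:drift}
Let $\EE_n$ denote expectation given everything that precedes frame $n$, including unobserved channel states. A \emph{$(\lam',c)$-plan} is a random set $O\subseteq\mathcal L$, independent of the system and with at most one rule per BS, such that in every frame
\begin{gather*}
\EE_n\frac1L\sum_tW(\q,J^O(t),H(t))\ge\q\cdot\lam'\qquad\forall\q\ge\mathbf 0,\\
\EE_n\sum_{v\in O}\kappa_v\le cM .
\end{gather*}
We may always take $c\le1$. A mixture of plans is a plan with the averaged parameters.

\begin{lemma}
\label{lem:drift}
Let $W$ be submodular in $j$, and let $\delta,\epsilon\in(0,1)$. Suppose that each stage $i$ has a $(\lam^i,c_i)$-plan $O_i$, and that $\sum_ip_i\lam^i\ge\lam+\delta\one$. Put $\bar c=\sum_ia_ic_i$, and choose
\[
\underline x=\frac\epsilon b,\quad V=\frac{dL}\epsilon,\quad\Theta=\frac{(k+4)V}{\epsilon\delta},\quad\gamma=\frac{\epsilon\underline xV^2}{b\Theta^2}.
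\]
Then for $T=NL$ with $N\ge k^2b/(2\gamma\epsilon)$,
\[
\bar C(T)\le(\bar c+5\epsilon)M,\qquad\bar Q(T)\le\frac{(k+5)dL}{\epsilon\delta}M .
\]
\end{lemma}
\begin{proof}
Define the fixed vector
\[
x^*_v=\underline x+\sum_ia_i\,\PP[v\in O_i]\ \in[\underline x,\,k+\underline x].
\]

\emph{The gradient.} Condition on the past and on the channel path in frame $n$. The function $f$ in \eqref{eq:f} is nonnegative, monotone and submodular. For $\mathbf y\ge\mathbf 0$ let $X(\mathbf y)=\{v:\omega_v\le y_v\}$ and $G(\mathbf y)=\EE f(X(\mathbf y))$. Then
\[
\partial_vG(\mathbf y)=e^{-y_v}\EE f(v\mid X(\mathbf y)\setminus v)=\EE f(v\mid X(\mathbf y))\ge0 .
\]
By submodularity, $\sum_{v\in O}\partial_vG(\mathbf y)\ge f(O)-G(\mathbf y)$ for every $O$. Let $f_i$ be the average of $f(O_i)$ over $O_i$. For $z\in Z_i$ we obtain
\[
\x^*\cdot\nabla G(z\x)\ge a_i\bigl(f_i-G(z\x)\bigr).
\]
Also $\x\cdot\nabla G(z\x)=\frac{d}{dz}G(z\x)$. Using \eqref{eq:w},
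\begin{align}
&\int_0^1w(z)\,(\x^*-\x)\cdot\nabla G(z\x)\,dz\nonumber\\
&\qquad\ge\sum_ip_if_i-\int_0^1\frac{d}{dz}\bigl[w(z)G(z\x)\bigr]dz\nonumber\\
&\qquad\ge\sum_ip_if_i-G(\x).\label{eq:boost}
\end{align}

The numerator of \eqref{eq:grad} does not depend on $\omega_v$, and $v\in X$ with probability $1-e^{-x_v}$. So $g_v$ has mean
\[
\frac1V\int_0^1w(z)\,\partial_vG(z\x)\,dz-\kappa_v .
\]
Now average over the channel, and let $\bar{\bm\kappa}=(\EE_n\kappa_v)_v$. Adding $F$ only increases $W$, so $\EE_nf_i\ge\q\cdot\lam^i$. Hence \eqref{eq:boost} gives
\begin{multline}
\label{eq:mean}
\EE_n(\x^*-\x)\cdot\g\ge\frac{\q\cdot\lam+\delta\norm\q_1-\EE_nf(X)}{V}\\
-\bar{\bm\kappa}\cdot(\x^*-\x).
\end{multline}
The marginal value of a rule is zero if its BS is in $F$, and is at most $\Theta$ otherwise, by \eqref{eq:marginal}. The numerator of \eqref{eq:grad} is thus at most $\Theta/V$ in absolute value. Since $1-e^{-x_v}\ge\underline x/2$,
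\begin{equation}
\label{eq:second}
\frac\gamma2\,\EE_n\norm\g_2^2\le\frac{\gamma\,bM\,\Theta^2}{\underline xV^2}=\epsilon M .
\end{equation}

\emph{The queues.} There are at most $dM$ queues. In one slot, $\frac12\norm\Q_2^2$ increases by at most $\Q(t)\cdot(\mathbf A(t)-\mathbf S(t))+dM/2$. After $l$ slots of the frame we have $\norm{\Q(t)-\q}_1\le dMl$. So the Max-Weight rule gives
\begin{multline*}
\Q(t)\cdot(\mathbf A(t)-\mathbf S(t))\\
\le\q\cdot\mathbf A(t)-W(\q,J(t),H(t))+2dMl .
\end{multline*}
Let $\q'$ be the queue vector at the start of the next frame. Summing over $l=0,\dots,L-1$,
\begin{equation}
\label{eq:queue}
\EE_n\frac{\norm{\q'}_2^2-\norm\q_2^2}{2LV}\le\frac{\q\cdot\lam-\EE_nf(X)}V+\epsilon M .
\end{equation}

\emph{The joint drift.} At the start of frame $n$, let
\[
\Psi_n=\frac{\norm\q_2^2}{2LV}+\frac{\norm{\x-\x^*}_2^2}{2\gamma}.
\]
Clipping does not increase the distance to $\x^*$. So the second term grows by at most $-(\x^*-\x)\cdot\g+\frac\gamma2\norm\g_2^2$. Moreover $\bar{\bm\kappa}\cdot\x^*\le(\bar c+\epsilon)M$. Combining \eqref{eq:mean}--\eqref{eq:queue},
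\[
\EE_n\Psi_{n+1}-\Psi_n\le-\frac\delta V\norm\q_1-\bar{\bm\kappa}\cdot\x+(\bar c+3\epsilon)M .
\]
We have $\Psi_1\le k^2bM/(2\gamma)\le\epsilon MN$. Write $\langle\cdot\rangle$ for the expectation averaged over the first $N$ frames. Telescoping gives
\begin{equation}
\label{eq:avg}
\frac\delta V\langle\norm\q_1\rangle+\langle\bar{\bm\kappa}\cdot\x\rangle\le(\bar c+4\epsilon)M .
\end{equation}
Since $\bar c\le k$, we get $\langle\norm\q_1\rangle\le(k+4)VM/\delta$. The backlog grows by at most $dML$ within a frame, which proves the bound on $\bar Q(T)$. It also follows that $\langle|F|\rangle\le\langle\norm\q_1\rangle/\Theta\le\epsilon M$.

Whenever a BS turns off, either a run of one of its sampled rules has just ended, or a frame in which it belonged to $F$ has just ended. Charging the switch to that run or frame gives
\begin{equation}
\label{eq:cost}
\bar C(T)\le\langle|F|\rangle+\Bigl\langle\sum_v\bar\kappa_v(1-e^{-x_v})\Bigr\rangle .
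\end{equation}
The cost bound follows from $1-e^{-x}\le x$ and \eqref{eq:avg}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:markov} and~\ref{thm:iid}}
\label{app:main}
\subsection{From Profiles to Plans}
\begin{lemma}
\label{lem:plan}
In a Markov network, let $\zeta\in(0,1)$, $\Gamma=4Ds\theta^{-s}$, and
\[
B\ge\max\Bigl\{\frac{s\Gamma}\zeta,\ s^2\Bigl\lceil\frac{\ln(1/\zeta)}\theta\Bigr\rceil\Bigr\},\qquad L\ge\frac{2B}\zeta .
\]
If $U(\q,\nu)\ge\q\cdot\lam'$ for all $\q\ge\mathbf 0$, then the timer library has a $(\lam'-3\zeta\one,\ \kappa(\nu)/M+\zeta)$-plan.
\end{lemma}
\begin{proof}
\emph{Extreme points are timers.} Let $\mu$ be an extreme point of $\Pi_m$. For each state $h$ with positive mass, pick $\tau(h)$ with $\mu(h,\tau(h))>0$. By \eqref{eq:balance}, these states form a closed set for the kernel $P_m^{\tau(h)}(h,\cdot)$. Take a recurrent class of this kernel. Its invariant measure, placed on the pairs $(h,\tau(h))$ and normalized by \eqref{eq:norm}, is a point of $\Pi_m$ whose support lies in that of $\mu$. By extremality it equals $\mu$.

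Set $\tau(h)=1$ outside the class. Since $P_m$ is irreducible, the chain of observed states can reach a fixed state $h_0$ of the class from everywhere. It does so within $s$ steps with probability at least $\theta^s$.

\emph{Window averages.} Describe the running timer by the state that it will see at its next awake slot and the number of slots until then. This is a finite Markov chain with one recurrent class. Its stationary probability of $(h,0)$ is $\mu(h,\tau(h))$. From any state it hits $(h_0,0)$ in expected time at most $D+Ds\theta^{-s}\le\Gamma/2$.

For a reward $r$ with values in $[0,1]$ and stationary mean $\bar r$, let $u$ be the expected sum of $r-\bar r$ before this hitting time. Then $u$ solves the Poisson equation, and $|u|\le\Gamma/2$. Therefore, from any initial law, the expected reward in any $n$ consecutive slots is within $\Gamma$ of $n\bar r$.

\emph{The plan.} Write each $\nu_m$ as a mixture of extreme points. Independently for each BS, draw a timer from this mixture and a first wake-up slot uniformly from $\{B+1,\dots,2B\}$.

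Apply the window bound to the reward $\Ca+\Cs\ind{\tau(h)>1}$ at $(h,0)$, and allow $1$ for a run cut by the end of the frame. The expected total cost is at most $\kappa(\nu)+M(\Gamma+1)/L\le\kappa(\nu)+\zeta M$.

By Wielandt's bound \cite{Seneta}, $P_m^{s^2}$ is positive, so all its entries are at least $\theta$. Given the past, the path of $H_m$ from slot $B+1$ of the frame onward is thus within $(1-\theta)^{\lfloor B/s^2\rfloor}\le\zeta$ of a stationary path in total variation. For a stationary path and a slot $t\ge2B$, the probability that the timer is awake and sees $h$ is an average over $B$ consecutive ages of one chain. It is therefore within $\Gamma/B$ of $\sum_\tau\nu_m(h,\tau)$.

So in such a slot the pair contributed by BS $m$, if any, is within $\zeta+s\Gamma/B\le2\zeta$ in total variation of its law in the definition of $U$. The BSs are conditionally independent. Replacing their laws one at a time and using \eqref{eq:marginal}, the expected Max-Weight value is at least $U(\q,\nu)-2\zeta\norm\q_1$. The first $2B$ slots reduce the frame average by at most $\zeta\norm\q_1$ more.
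\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}
Let $I=\lceil\frac13\ln(1/\eta)\rceil$. Take $Z_i=(2^{-i-1},2^{-i}]$ for $i<I$ and $Z_I=[0,2^{-I}]$, and put
\[
a_i=6\cdot2^i,\qquad K_i=\frac{16}{3\eta}\,4^{-i}.
\]
Then $w(2^{-i})=e^{-3i}$, so $p_i\le e^{-3i}$. Also $w(0)=e^{-3I-6}\le\eta/16$, and $\sum_ip_i=1-w(0)$. Since $4e^{-3}<1/5$,
\begin{align}
\sum_ip_i\frac{K_i}{K_i+4}&\ge1-\frac\eta{16}-\frac{3\eta}4\sum_{i\ge0}(4e^{-3})^i\ge1-\eta,\label{eq:rates}\\
\sum_ia_iK_i&\le\frac{32}\eta\sum_{i\ge0}2^{-i}=\frac{64}\eta .\label{eq:costs}
\end{align}

Let $\zeta=\min\{\delta/6,\epsilon/(4k)\}$ and $D=\lceil1/\zeta\rceil$, and take the least $B$ and $L$ allowed in Lemma~\ref{lem:plan}. Theorem~\ref{thm:local}, applied to $\lam^+$ and $K_i$, and Lemma~\ref{lem:plan} give plans with
\[
\lam^i=\frac{K_i}{K_i+4}\lam^+-3\zeta\one,\qquad c_i\le\frac{K_iC^*(\lam^+)}M+2\zeta .
\]
By \eqref{eq:rates}, $\sum_ip_i\lam^i\ge\lam+\frac\delta2\one$. By \eqref{eq:costs}, $\bar cM\le\frac{64}\eta C^*(\lam^+)+\frac\epsilon2M$. Now apply Lemma~\ref{lem:drift} with $\delta/2$ and $\epsilon/10$.

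None of the parameters involves $M$, $\lam$ or the matrices $P_m$. We have $k\le24/\eta$ and $b=BD^s$, so the polynomial bounds follow from the displayed choices. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
Take $\eta=2\sqrt{c\delta}$ and $\zeta=\min\{\eta/8,\epsilon/(4k)\}$, and construct the plans above for $\lam$ in place of $\lam^+$. The profile with $\tau\equiv1$ keeps all BSs on, so its weight is at least $\q\cdot(\lam+\delta\one)$. In stage $0$, use the plan for this profile with probability $\beta=2\eta/\delta\le1$. Since $p_0\ge0.95$ and $\lam\le\one$,
\[
\sum_ip_i\lam^i\ge(1-\eta)\lam+(p_0\beta\delta-3\zeta)\one\ge\lam+\frac\eta2\one .
\]
Also $\bar c\le64c/\eta+6\beta+\epsilon/2=56\sqrt{c/\delta}+\epsilon/2$. Apply Lemma~\ref{lem:drift} with $\eta/2$ and $\epsilon/10$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iid}}
Use one stage with $a_0=k=\ln(1/\eta)$, so that $p_0=1-\eta$. Let $\epsilon'=\epsilon/6$, $L=\lceil1/\epsilon'\rceil$ and $c=\cLP(\lam^+)$. Every rule has the same cost $\kappa_0=\Ca+\Cs/L$. An optimal random set in the definition of $\cLP$ is a $(\lam^+,\kappa_0c)$-plan.

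Lemma~\ref{lem:drift}, with $\delta$ and $\epsilon'$, gives the backlog bound. By \eqref{eq:avg}, the average intensity is at most $kc+4\epsilon'/\kappa_0$. By \eqref{eq:cost} and Jensen's inequality,
\begin{align*}
\bar C(T)/M&\le\epsilon'+\kappa_0\bigl(1-e^{-kc-4\epsilon'/\kappa_0}\bigr)\\
&\le\Ca(1-\eta^{c})+6\epsilon' .
\end{align*}
Finally, $1-\eta^c\le c\ln(1/\eta)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}
Let $M=\ell n$ and $\epsilon'=\epsilon(1-\eta)/4$. Let $B_1,\dots,B_\ell$ be a uniformly random partition of $[M]$ into classes of size $n$. For $j\subseteq[M]$ put $y_i(j)=|j\cap B_i|/n$. Call $j$ \emph{balanced} if $|y_i(j)-|j|/M|\le\beta$ for all $i$, where the constant $\beta>0$ is chosen below. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, a fixed set is unbalanced with probability at most $2\ell e^{-2\beta^2n}$.

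The \emph{chain} of a call $(\q,j)$ consists of the initial segments of $j$ in order of decreasing $q_m$, with ties broken by index. In each case we construct a constant $u>0$, a \emph{null} network that does not depend on the partition, and a \emph{planted} network, with three properties.
\begin{enumerate}
\item In the null network, the total rate with active set $j$ is at most $un\,(\psi(|j|/M)+2\epsilon')$.
\item In the planted network, the active set $B_i$ can give each of its members the average rate $u$.
\item The two oracles give the same answer to a call whose chain is balanced.
\end{enumerate}

\subsection{The Reduction}
Let $\lam=(1-\eta)(u/\ell)\one$, so that $\norm\lam_1=(1-\eta)un$. By Property 2, $\cLP(\lam/(1-\eta))\le1/\ell$ in every planted network.

Run the policy on the null network. Its calls are independent of the partition. With $a=\beta^2/\ell$, the probability that some chain contains an unbalanced set is at most $2\ell Me^{-\beta^2n}$, which is below $\epsilon/2$ for large $n$. Fix a partition for which this probability, over the policy's randomness, is at most $\epsilon/2$.

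Outside this event, the null and planted runs coincide by Property 3, and Property 1 bounds the service. On this event, the departures are at most the arrivals $T\norm\lam_1$. Since $\psi$ is nonnegative and concave, the expected departures in the planted network are at most
\[
Tun\bigl(\psi(\bar p)+2\epsilon'\bigr)+\frac\epsilon2T\norm\lam_1=T\norm\lam_1\Bigl(\frac{\psi(\bar p)}{1-\eta}+\epsilon\Bigr).
\]
This proves the theorem, given the two constructions.

\subsection{The Submodular Case}
We use the smoothing argument of \cite{MSV08,Von13}. For $\mathbf y\in[0,1]^\ell$, let $\bar y$ be the mean of its coordinates and $r=\norm{\mathbf y-\bar y\one}_2$. Define
\[
\phi(\mathbf y)=1-\prod_i(1-y_i),\qquad\Delta(\mathbf y)=\phi(\mathbf y)-\psi(\bar y).
\]
Both $\Delta$ and $\nabla\Delta$ vanish where $r=0$. So $\Delta=O(r^2)$ and $\nabla\Delta=O(r)$, with constants depending only on $\ell$.

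Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\alpha\in(0,1)$ let $\chi=\chi_0(\alpha\ln(2r))$. Then $\chi=0$ for $r\le r_0=e^{-1/\alpha}/2$, and $\chi=1$ for $r\ge1/2$. Its first and second derivatives are $O(\alpha/r)$ and $O(\alpha/r^2)$. Set
\[
\phi_0(\mathbf y)=\psi(\bar y)+\epsilon'(3\bar y-\bar y^2),\qquad\phi_1=\phi_0+\chi\Delta .
\]
Up to $O(\alpha)$, each first or second partial derivative of $\psi(\bar y)+\chi\Delta$ is a convex combination of those of $\psi(\bar y)$ and $\phi$. For these two functions the first derivatives lie in $[0,1]$ and the second derivatives are nonpositive. The term $\epsilon'(3\bar y-\bar y^2)$ adds between $\epsilon'/\ell$ and $3\epsilon'/\ell$ to each first derivative, and $-2\epsilon'/\ell^2$ to each second derivative. For small $\alpha$, both $\phi_0$ and $\phi_1$ therefore have first derivatives in $[0,3]$ and nonpositive second derivatives.

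It follows that $j\mapsto\frac n3\phi_0(\mathbf y(j))$ and $j\mapsto\frac n3\phi_1(\mathbf y(j))$ are monotone and submodular, vanish at $\emptyset$, and are at most $1$ on singletons. Let the null and planted rate sets be the vertex sets of the two polymatroids. For a polymatroid with rank function $\sigma$, the greedy algorithm \cite{Edmonds70} returns a Max-Weight vector using only the values of $\sigma$ on the chain, and
\[
W(\q,j)=\int_0^\infty\sigma(\{m\in j:q_m>t\})\,dt .
\]
This is submodular in $j$.

Take $u=1/3$ and $\beta=r_0/\sqrt\ell$. Property 1 holds because $\bar y(j)=|j|/M$. Property 3 holds because $\chi=0$ on balanced sets. At $\mathbf y(B_i)$ we have $r=\sqrt{1-1/\ell}\ge1/2$, so $\phi_1\ge\phi=1$. The members of $B_i$ are symmetric, so averaging the greedy vertices gives each of them rate at least $1/3$. This is Property 2.

\subsection{The Unrestricted Case}
Take $u=1$, $\beta=\epsilon'/4$ and $n_0=\lfloor\epsilon'n\rfloor$, and write $\one_E$ for the indicator vector of a set $E$. The null rate set consists of the vectors
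\[
\frac1\ell\one+\Bigl(1-\frac1\ell\Bigr)\one_E,\qquad|E|\le n_0,
\]
and their restrictions to subsets of the BSs. The planted rate set also contains the vectors $\one_{B_i}$ and their restrictions. Properties 1 and 2 are immediate.

For a call $(\q,j)$ let $E_t=\{m\in j:q_m>t\}$. The null optimum is
\[
\int_0^\infty\Bigl[\frac{|E_t|}\ell+\Bigl(1-\frac1\ell\Bigr)\min\{|E_t|,n_0\}\Bigr]dt ,
\]
while a restriction of $\one_{B_i}$ has weight at most $\int_0^\infty|E_t\cap B_i|\,dt$. If $|E_t|\le n_0$, the first integrand equals $|E_t|$. If $|E_t|>n_0$ and $E_t$ is balanced, then for large $n$,
\[
|E_t\cap B_i|\le\frac{|E_t|}\ell+\beta n\le\frac{|E_t|}\ell+\Bigl(1-\frac1\ell\Bigr)n_0 .
\]
So on a balanced chain the null answer is optimal in the planted network. Let the planted oracle return the null answer whenever it is optimal. This gives Property 3. \hfill$\square$

\end{document}
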